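# A complete description of the multilevel facility location polytope for uniform graphs with no odd $K_4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the linear relaxation of a two level facility location model is integral exactly when a reduced graph has no d-odd cycle. We allow any number of levels, and we only exclude two kinds of subdivisions of $K_4$, called mixed and odd, from the split graphs of the blocks of the reduced graph. For this larger class we describe the polytope by one explicit family of inequalities, and we solve the problem in polynomial time. When mixed subdivisions are excluded, the absence of odd ones is also necessary for this family to describe the version of the polytope with penalties.

**Keywords.** Multilevel facility location, complete linear description, set packing.

**Mathematics Subject Classification.** 90C27, 90C57.

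## 1. Introduction

We consider a location model in which every customer is assigned to an open facility, and every open facility below the top of the hierarchy is in turn assigned to an open facility. Baïou and Barahona [2] determined when the linear relaxation of the two level model is integral. Here we describe the polytope for a class of graphs that contains theirs, and on which the relaxation may be fractional even after their cycle inequalities are added.

Let $G=(V,A)$ be an acyclic directed graph without parallel arcs, and let $V_T$ be the set of nodes with no leaving arc. The customers form a set $V_0\subseteq V\setminus V_T$ of nodes with no entering arc. The problem is to minimize a linear function over the integer solutions of

$$y(u)=1\quad \forall u\in V_0, \tag{1.1}$$
$$x(\delta^+(u))=y(u)\quad \forall u\in V\setminus V_T, \tag{1.2}$$
$$0\le x(u,v)\le y(v)\quad \forall (u,v)\in A, \tag{1.3}$$
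$$0\le y(v)\le 1\quad \forall v\in V. \tag{1.4}$$

This system defines a polytope $P(G)$, whose integer hull we denote by $MLFLP(G)$. The model of [2] is the case of three layers of nodes, once the first level facilities with no leaving arc have been discarded.

Let $Q(G)$ be obtained by dropping (1.1) and writing $\le$ in (1.2), and let $Q_I(G)$ be its integer hull. This is the version *with penalties*, where a node may be left unassigned at some cost.

Let $N$ be the smallest set that contains $V_0$, and that contains $w$ whenever $v\in N$ and $\delta^+(v)=\{(v,w)\}$. Every point of $P(G)$ has $y=1$ on $N$. The *reduced graph* $\bar G$ is obtained by deleting the arcs that enter $N$. Cycles, blocks and subdivisions are taken regardless of the directions of the arcs. A cycle is *d-odd* if an odd number of its nodes are the tail of both of their arcs. Theorem 4.1 of [2] says that, for two levels, $P(G)$ is integral if and only if $\bar G$ has no d-odd cycle.

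To *split* a node $v$ is to replace it by an arc $(v',v'')$, where $v'$ receives the arcs that entered $v$ and $v''$ sends those that left $v$. Splitting all nodes gives the *split graph*. A subdivision of $K_4$ in a split graph is

- *mixed* if its four nodes of degree three include both a node $v'$ and a node $w''$;
- *odd* if these four nodes are all of the form $v'$, and the four cycles coming from the triangles of $K_4$ are d-odd.

We call $G$ *uniform* if no block of $G$ has a mixed $K_4$ in its split graph. We say that $G$ *has an odd $K_4$* if some block has one in its split graph. The *nest inequalities* are defined in Section 3.

**Theorem 1.1.** *If $\bar G$ is uniform and has no odd $K_4$, then $MLFLP(G)$ is the set of points of $P(G)$ that satisfy the nest inequalities of $\bar G$. For these graphs the problem can be solved in polynomial time.*

**Theorem 1.2.** *Let $G$ be uniform. Then $Q_I(G)$ is the set of points of $Q(G)$ that satisfy the nest inequalities of $G$ if and only if $G$ has no odd $K_4$.*

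A graph with no d-odd cycle is uniform, has no odd $K_4$ and has no nest inequality (Lemma 5.1). So the theorem of [2] is the simplest case of Theorem 1.1, and it holds for any depth.

**Corollary 1.3.** *For any number of levels, $P(G)$ is integral if and only if $\bar G$ has no d-odd cycle.*

Theorem 1.1 also covers the classical one level problem on every series–parallel graph. It covers the edge cover problem in arbitrary graphs, where each facility has two customers, so nothing like bounded treewidth is assumed. If odd $K_4$'s are allowed, uniform graphs encode vertex cover and the problem is NP-hard. We do not claim that uniformity is necessary, and the necessity in Theorem 1.2 concerns only the version with penalties.

For one level, integrality of the relaxation was characterized in [1], and total dual integrality in [5]. Complete descriptions are known for cacti [3], and for three facilities or three customers [6, 7]; the last two cases are not contained in ours. Goemans [13] described related arborescence polytopes of series–parallel graphs.

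Our proof uses the set packing view of [9], and the theorems of Edmonds [10] and of Gerards and Schrijver [11]. The idea of breaking a matrix into pieces with two nonzeros per row or per column comes from Yannakakis [16], who treated matrices with no odd cycle. The replacement of one side of a two node cutset by a path follows Barahona and Mahjoub [4]; we need it also when the cutset contains constraints. The subdivision of edges in Section 4 goes back to Wolsey [15].

Section 2 translates the model into a packing problem, and Section 3 introduces the nest inequalities. Section 4 proves a general theorem on packing polytopes. The three results above are derived from it in Section 5.

## 2. Preliminaries

A *packing graph* is a simple bipartite graph $B$ whose nodes are called *rows* and *columns*. A column *covers* the rows adjacent to it. A *packing* is a set of columns that covers no row twice, and $S(B)$ is the convex hull of the incidence vectors $z$ of packings. This is the stable set polytope of the *conflict graph*, in which two columns are adjacent if they cover a common row. The *row inequality* of a row says that the sum of $z$ over its neighbors is at most one. A *root* of a valid inequality is a packing that satisfies it with equality.

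A *branch node* is a node of degree at least three. A path is *bare* if its inner nodes have degree two, and $P^\circ$ denotes the set of inner columns of a path $P$. A cycle of $B$ is *odd* if it has an odd number of rows. A subdivision of $K_4$ in $B$ is *mixed* if its branch nodes include a row and a column. It is *odd* if they are all columns and its four triangles are odd. We call $B$ *good* if it contains neither kind.

The graph $B(G)$ has a column $v$, a row $r_v$ and an edge $vr_v$ for each node $v$ of $G$. For each arc $(u,v)$ it has a path $r_u,(u,v),r_{uv},v$, where $(u,v)$ is a column and $r_{uv}$ is a row. With
$$z(u,v)=x(u,v),\qquad z(v)=1-y(v),$$
the polytope $Q(G)$ is given by nonnegativity and the row inequalities, and $Q_I(G)=S(B(G))$.

Notice that $B(G)$ is a subdivision of the split graph, with $v'=v$ and $v''=r_v$. A cycle that uses $m$ arcs of $G$, and has $k$ nodes that are the tail of both their arcs, contains $2m-k$ rows. So d-odd cycles of the split graph correspond to odd cycles of $B(G)$. Hence $G$ is uniform and has no odd $K_4$ exactly when $B(G_0)$ is good for each block $G_0$.

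A graph is *t-perfect* if its stable set polytope is described by $0\le z\le1$, the edge inequalities and the odd cycle inequalities. We use three known results.

**Theorem 2.1** [10]. *If all columns have degree two, then $S(B)$ is described by nonnegativity, the row inequalities, and the following inequality for each odd set $U$ of rows: the sum of $z$ over the columns with both neighbors in $U$ is at most $(|U|-1)/2$.*

**Theorem 2.2** [11]. *A graph is t-perfect if it contains no subdivision of $K_4$ whose four triangles have odd length.*

**Theorem 2.3** [8]. *If $az\le\alpha$, with $a\geq 0$, defines a facet of a stable set polytope, then the support of $a$ induces a connected graph that has no clique cutset.*

Maximum weight matchings, and maximum weight stable sets in t-perfect graphs, can be found in polynomial time [10, 14].

We call a facet of $S(B)$ *nontrivial* if it is not defined by $z(j)\ge0$, by $z(j)\le1$ or by a row inequality. Its inequality $az\le\alpha$ then has $a\ge0$. Let $B_a$ be the subgraph induced by the support of $a$ and the rows with at least two neighbors in the support. The same inequality defines a nontrivial facet of $S(B_a)$.

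**Lemma 2.4.** *For a nontrivial facet, $B_a$ is 2-connected. If $B=B(G)$, then $B_a\subseteq B(G_0)$ for some block $G_0$ of $G$.*

*Proof.* By Theorem 2.3, $B_a$ is connected. Let $K$ be a single column or the set of neighbors of a row. Suppose that the support is contained in $D_1\cup D_2\cup K$, where $D_1$ and $D_2$ are disjoint nonempty subsets of the support, and that all conflicts between $D_1$ and $D_2$ lie inside $K$. The facet is nontrivial, so the support has a column $c\notin K$, say $c\in D_2$. Then the clique $K\setminus D_1$ separates $D_1$ from $c$, against Theorem 2.3.

A cut node of $B_a$ would give such sets. So would a cut node $v$ of $G$ that separates the support, with $K$ the set of neighbors of $r_v$. □

## 3. Valid inequalities

### 3.1. Nest inequalities

Let $P$ be a path from a row $r$ to a column $b$. Define
$$
\begin{array}{lll}
e_P(z)=z(P^\circ)+z(b)-k, & \lambda_P=z(b), & \text{if $P$ has length } 4k+1,\\
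e_P(z)=z(P^\circ)-k, & \lambda_P=1-z(b), & \text{if $P$ has length } 4k+3.
\end{array}
$$
Along a path, $t$ consecutive rows can be covered by at most $\lfloor t/2\rfloor$ disjoint pairs, and this bound is attained. So if $P$ has length at least three and $z(b)\in\{0,1\}$ is fixed, the maximum of $e_P$ over the packings of $P$ is

$$\lambda_P \text{ if } r \text{ may be covered},\qquad 0 \text{ if it may not}. \tag{3.1}$$

If $P$ has length one, then $e_P=\lambda_P=z(b)$, and $P$ covers $r$ exactly when $z(b)=1$.

A *nest* is a 2-connected packing graph $F$, together with an affine function $\varphi$, built by the following rules.

- **(N0)** Start with an odd cycle having $2k+1$ rows. Let $\varphi(z)$ be the sum of $z$ over its columns, minus $k$.
- **(N1)** Take a bare path $P$ of the current graph from a row to a column. Add a new path $P'$ with the same ends and the same length modulo four. Add $e_{P'}$ to $\varphi$.
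- **(N2)** Take a bare path $P$ of the current graph between two rows. Add $2p$ new rows, $p\ge0$, and a set $W$ of new columns. Each new column is joined to exactly two rows, which are new or lie on $P$, and the result must be 2-connected. Add $z(W)-p$ to $\varphi$.

Rules (N1) and (N2) may be applied any number of times, in any order. The *nest inequality* is $\varphi(z)\le0$. Every column of degree two in $F$ has coefficient one. The *nest inequalities of $G$* are those of the nests contained in $B(G_0)$, for the blocks $G_0$ of $G$. In particular their coefficients on $x$ are zero or one.

**Lemma 3.1.** *A nest inequality is valid for $S(F)$, and hence for $S(B)$ whenever $F\subseteq B$.*

*Proof.* This is clear for (N0). Let $z$ be a packing of the graph obtained after one more step. We find a packing of the previous graph on which the previous function is at least the new value $\varphi(z)$.

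Consider (N1), with ends $r$ and $b$. If $e_{P'}(z)\le0$, the restriction of $z$ will do. Otherwise $e_{P'}(z)=1$, $P'$ covers $r$, and $\lambda_P=\lambda_{P'}=1$. Then $P$ does not cover $r$, so it has length at least three and $e_P(z)\le0$. Once $P'$ is removed, $r$ is uncovered. By (3.1) we can choose the inner columns of $P$ again so that $e_P=1$, and this gains at least one.

Consider (N2). Let $t$ be the number of rows of $P$ that are not covered by columns outside $P^\circ\cup W$. These rows are consecutive on $P$. We have $z(P^\circ\cup W)\le\lfloor t/2\rfloor+p$, and $P^\circ$ alone contains a packing of $\lfloor t/2\rfloor$ columns that covers only these rows. □

**Lemma 3.2.** *A nest contains no subdivision of $K_4$ whose four branch nodes are columns.*

*Proof.* The graph $P\cup P'$ in (N1), or $P$ with the new nodes in (N2), meets the rest of the nest only at the ends of $P$. No other column in it has degree three or more. A subdivision as in the statement therefore uses at most one path of this graph, joining the two ends, and this path can be replaced by $P$. The lemma follows by induction. □

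### 3.2. Some special cases

Let $C$ be a d-odd cycle of $G$. Let $k$ be the number of its nodes that are the tail of both their arcs, and let $W$ be the set of its other nodes. Rule (N0) gives

$$x(A(C))-y(W)\le (k-1)/2. \tag{3.2}$$

Under (1.2) this is the d-odd cycle inequality of [2]. One application of (N2) gives the odd set inequalities of 2-connected nonbipartite graphs, as in Theorem 2.1.

If a customer $u$ is joined to $v_1,\dots,v_k$, and each $v_i$ to a top facility $w$, then (N1) gives
$$\sum_i\big(x(u,v_i)+x(v_i,w)-y(v_i)\big)\le y(w).$$
Under (1.1) and (1.2) this is a cut inequality of [2].

Finally take one level, facilities $v_1,\dots,v_k,w$, a customer $u$ adjacent to all $v_i$, and customers $u_i$ adjacent to $v_i$ and $w$. Under (1.1) and (1.2), rule (N1) gives the familiar covering inequality
$$\sum_i y(v_i)+(k-1)y(w)\ge k.$$
For $k\ge3$ it is violated by the point
$$x(u,v_i)=1/k,\qquad x(u_i,v_i)=y(v_i)=2/k,\qquad x(u_i,w)=y(w)=1-2/k.$$
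This point lies in $P(G)$ and satisfies (3.2) for every cycle. So the cycle inequalities do not suffice for the graphs of Theorem 1.1.

## 4. On the facial structure of $S(B)$

This section is devoted to the following theorem.

**Theorem 4.1.** *If $B$ is good, then $S(B)$ is described by $0\le z\le1$, the row inequalities, and the inequalities of the nests contained in $B$. A linear function can be maximized over $S(B)$ in polynomial time.*

Call $B$ *long* if every path between two branch nodes has length at least five. Subgraphs of long graphs are long.

It is enough to prove Theorem 4.1 for long graphs. To see this, let $\hat B$ be obtained by replacing every edge $rc$ by a path $r,c_1,r_1,c_2,r_2,c$. Then $\hat B$ is long and good. The equations $z(c_1)+z(c_2)=z(c_2)+z(c)=1$ define a face of $S(\hat B)$ that is a copy of $S(B)$.

Consider a nest in $\hat B$. In each use of (N2) we may shorten $P$ until both of its ends receive new columns. The graphs in the construction are 2-connected, so they are unions of whole subdivided edges, and the paths $P$ end at nodes of $B$. The same steps thus build a nest in $B$. Each subdivided edge adds one to both sides of the inequality on our face, so the two nest inequalities agree there.

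In Sections 4.1 and 4.2, $B$ is long, good and 2-connected.

### 4.1. Separations

A *separation* is a pair $(B_1,B_2)$ of connected edge-disjoint subgraphs with union $B$ that have exactly two common nodes $s,t$, both branch nodes of $B$. We call $s$ and $t$ the *poles*. Let $I_i$ be the set of columns of $B_i$ that are not poles. Every $s$–$t$ path has at least two inner columns. If $Q$ is such a path in $B_1$, then $B_2\cup Q$ is 2-connected, and symmetrically.

**Lemma 4.2.** *If $B$ is not a cycle, it has a separation such that $B_1$ is not a path and one of the following holds, where $Q_2$ is any $s$–$t$ path in $B_2$.*

*(a) One pole is a row, the other is a column, and $B_1$ consists of two bare paths.*

*(b) The branch nodes of $B_1\cup Q_2$ include the poles and are all columns.*

*(c) The branch nodes of $B_1\cup Q_2$ include the poles and are all rows.*

*Proof.* Suppress the nodes of degree two to obtain a multigraph $M$. If $M$ has two parallel edges, let $B_1$ consist of the corresponding paths. Then (a), (b) or (c) holds.

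Suppose that $M$ is simple. If it is 3-connected, let $B_2$ correspond to one edge $st$. Otherwise choose a cutset $\{s,t\}$ and a component $D$ of $M-\{s,t\}$ with $|D|$ minimum, and let $B_1$ correspond to the edges with an end in $D$. These edges together with $st$ form a 3-connected graph, since a cutset of size two in it would give a smaller component.

In both cases $B_1\cup Q_2$ is a subdivision of a simple 3-connected graph. Suppose that this graph has a row $r$ and a column $b$ among its nodes. Join them by three internally disjoint paths. At least two of these have inner nodes. Deleting $r$ and $b$ leaves the graph connected, so some further path joins the interiors of two of them and otherwise avoids all three. This gives a mixed $K_4$, which is impossible. □

Fix a separation and weights $a$ on the columns. A *state* is a vector $\xi=(\xi_s,\xi_t)\in\{0,1\}^2$, with the following meaning.

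- A column pole $s$ is *chosen* if $\xi_s=1$.
- A row pole $s$ is *lent* to $B_1$ if $\xi_s=1$, and to $B_2$ otherwise.

A row of $B_i$ is *available* to $B_i$ unless it is lent to the other side or is adjacent to a chosen pole. Let $f_i(\xi)$ be the maximum weight of a packing in $I_i$ that covers only rows available to $B_i$, and let $w(\xi)$ be the weight of the chosen poles.

A packing $Z$ is *compatible* with $\xi$ if the poles in $Z$ are the chosen ones and each $Z\cap I_i$ covers only rows available to $B_i$. Every packing is compatible with some state. Since $B$ is long, the maximum weight of a packing compatible with $\xi$ is $f_1(\xi)+f_2(\xi)+w(\xi)$.

For a function $f$ on the states put
$$\gamma(f)=f(0,0)+f(1,1)-f(0,1)-f(1,0).$$
Thus $f$ is affine exactly when $\gamma(f)=0$.

Let $Q$ be an $s$–$t$ path in $B_i$, and let $k_Q(\xi)$ be the number of its rows that are available to $B_i$. Only the first and last rows of $Q$ can be unavailable. The first is available for exactly one value of $\xi_s$, and the last for exactly one value of $\xi_t$. Put $m_Q=\lfloor k_Q/2\rfloor$. This is the function $f_i$ for $Q$ alone, with unit weights. We have $\gamma(m_Q)=1$ if $k_Q(0,0)$ is even, and $\gamma(m_Q)=-1$ otherwise.

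**Lemma 4.3.** *If $\gamma(f_i)\ne0$, then $B_i$ contains an $s$–$t$ path $Q$ such that $\gamma(m_Q)$ has the sign of $\gamma(f_i)$.*

*Proof.* If $s$ is a column put $s^*=s$. If $s$ is a row, attach to it a new column $s^*$ of degree one. Define $t^*$ in the same way. To a packing that attains $f_i(\xi)$, add $s^*$ if $s$ is chosen or is lent to the other side, and do the same with $t^*$. Call the result $Z_\xi$.

The states form two complementary pairs. Let $\xi,\bar\xi$ be the pair with the larger sum of values of $f_i$. Both $s^*$ and $t^*$ lie in $Z_\xi\triangle Z_{\bar\xi}$. Suppose that they lie in different components of the conflict graph on this set. Exchanging the component of $s^*$ then gives packings for the other two states with the same total weight, a contradiction.

So there is a path from $s^*$ to $t^*$ whose columns belong alternately to $Z_\xi$ and $Z_{\bar\xi}$. Removing the new columns leaves an $s$–$t$ path $Q$. Its rows available in state $\xi$ are covered in pairs by $Z_\xi\cap Q^\circ$, so $k_Q(\xi)$ is even. Hence $m_Q$ also has its larger sum on $\xi,\bar\xi$. □

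### 4.2. Facets

Call a nontrivial facet *full* if all its coefficients are positive.

**Lemma 4.4.** *Let $az\le\alpha$ define a full facet of $S(B)$, and let $(B_1,B_2)$ be a separation. Then*

$$f_1+f_2+w=\alpha \text{ in every state},\qquad \gamma(f_1)=-\gamma(f_2)\ne0. \tag{4.1}$$

*Scale the inequality so that $|\gamma(f_1)|=1$. Let $Q_1\subseteq B_1$ be an $s$–$t$ path with $\gamma(m_{Q_1})=\gamma(f_1)$, and put $\ell_1=f_1-m_{Q_1}$. Then $\ell_1$ is an affine function of the variables of the column poles only, and*

$$z(Q_1^\circ)+\ell_1(z)+\sum_{j\notin I_1}a(j)z(j)\le\alpha \tag{4.2}$$

*defines a full facet of $S(B_2\cup Q_1)$. The same holds with the two sides exchanged.*

*Proof.* Write $a^iz=\sum_{j\in I_i}a(j)z(j)$. We have $f_1+f_2+w\le\alpha$, and we call a state *tight* if equality holds. If a root $z$ is compatible with $\xi$, then $\xi$ is tight and $a^iz=f_i(\xi)$.

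Let $s$ be a row pole. The facet is nontrivial, so some root does not cover $s$. That root is compatible with two states that differ only in $\xi_s$. Therefore

$$\text{these two states are tight, and } f_1 \text{ has the same value on both.} \tag{4.3}$$

Suppose that an affine function $\ell$ agrees with $f_1$ on all tight states. By (4.3), $\ell$ does not depend on the row poles. Then every root satisfies the equation $a^1z=\ell(z)$. Its coefficients are positive on $I_1$ and zero on $I_2$, so it is not a multiple of $az=\alpha$, a contradiction. Any function on three of the states extends to an affine function. Hence all four states are tight and $\gamma(f_1)\ne0$, which proves (4.1).

The function $\ell_1$ is affine. Lending a row pole $s$ to $B_1$ increases $f_1$ by a nonnegative amount that depends on $\xi_t$. By (4.3) and our scaling, the two amounts are $0$ and $1$. The same is true of $m_{Q_1}$, and the amounts occur in the same order because $\gamma(m_{Q_1})=\gamma(f_1)$. So $\ell_1$ does not depend on $\xi_s$.

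In each state, the maximum of the left hand side of (4.2) is $f_1+f_2+w=\alpha$. So (4.2) is valid. We obtain roots of (4.2) by taking a root of $az\le\alpha$ compatible with some $\xi$, and replacing its part in $I_1$ by any packing of $Q_1^\circ$ that attains $m_{Q_1}(\xi)$. All four states occur in this way.

Suppose that $gz=\beta$ holds for all roots of (4.2). Let $c,c'$ be consecutive inner columns of $Q_1$. Choose $\xi$ so that the three rows covered by $c$ and $c'$ are available, with an even number of available rows of $Q_1$ before them and an even number after them. Two packings that attain $m_{Q_1}(\xi)$ then differ by the exchange of $c$ and $c'$. Hence $g$ has a constant value $\mu$ on $Q_1^\circ$.

It follows that every root of $az\le\alpha$ satisfies
$$\mu\big(a^1z-\ell_1(z)\big)+\sum_{j\notin I_1}g(j)z(j)=\beta.$$
This equation is a multiple of $az=\alpha$, and the coefficients on $I_1$ show that the factor is $\mu$. So $gz=\beta$ is $\mu$ times the equation of (4.2), and (4.2) defines a facet.

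This facet has positive coefficients on $I_2$ and on $Q_1^\circ$, and $|Q_1^\circ|\ge2$, so it is nontrivial. Suppose that a column pole had coefficient zero. Then the nearest column of $Q_1^\circ$ would have degree at most one in the graph of Lemma 2.4, which is impossible. So the facet is full. □

**Lemma 4.5.** *If $az\le\alpha$ defines a full facet of $S(B)$, then $B$ is a nest, with $\varphi$ a positive multiple of $az-\alpha$.*

*Proof.* We use induction on the number of edges. If $B$ is a cycle, Theorem 2.1 shows that it is odd and that the inequality is given by (N0). Otherwise take the separation of Lemma 4.2.

*Case (a).* Let $B_1=Q\cup Q'$, with row pole $r$ and column pole $b$. Apply Lemma 4.4 to the separation in which $Q$ alone is one side, and replace the other side by a path. This gives a full facet on a cycle. So $a$ has a constant value $h$ on $Q^\circ$. Likewise it has a constant value $h'$ on $Q'^\circ$.

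By (3.1), the right to cover $r$ is worth $h\lambda_Q$ to $Q$ and $h'\lambda_{Q'}$ to $Q'$. Take a root that does not cover $r$. For its value of $z(b)$ both amounts must be zero. Hence $\lambda_Q=\lambda_{Q'}$, that is, $Q$ and $Q'$ have the same length modulo four.

Now apply (4.1) to the separation in which $Q'$ alone is one side. There is a root with $\lambda_{Q'}=1$ in which no column outside $Q'$ covers $r$. Passing $r$ from $Q'$ to $Q$ changes its weight by $h-h'$, so $h\le h'$. By symmetry $h=h'$, and we scale so that $h=1$.

At most one of $Q,Q'$ covers $r$. So $f_1=m_Q+\ell_1$, where $\ell_1$ is the largest size of a packing in $Q'^\circ$ that covers neither $r$ nor a row covered by $b$. By (3.1), $\ell_1(z)=z(Q'^\circ)-e_{Q'}(z)$. With $Q_1=Q$, inequality (4.2) therefore reads $\varphi'(z)\le0$, where
$$az-\alpha=\varphi'(z)+e_{Q'}(z).$$
By induction $B_2\cup Q$ is a nest. Its function is exactly $\varphi'$, since the columns of $Q^\circ$ have coefficient one in both. Rule (N1) applied to $Q$ gives $B$ and $az-\alpha$.

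In the other two cases we scale as in Lemma 4.4, and we choose $Q_1,Q_2$ by Lemma 4.3. The graph $B''=B_1\cup Q_2$ then has a full facet, by Lemma 4.4 with the sides exchanged.

*Case (b).* All rows of $B''$ have degree two. Since $B$ is good, the conflict graph of $B''$ is t-perfect by Theorem 2.2. So the full facet comes from an odd cycle through all columns. But $B''$ is long, so in the conflict graph a pole has at least three neighbors, all of degree two. No cycle contains all these nodes, and this case does not occur.

*Case (c).* The poles are rows, so $\ell_1$ and $\ell_2$ are constants. All columns of $B''$ have degree two, and its full facet is
$$z(Q_2^\circ)+a^1z\le\alpha-\ell_2.$$
By Theorem 2.1, $a=1$ on $I_1$, the number $\rho$ of rows of $B''$ is odd, and $\alpha-\ell_2=(\rho-1)/2$.

Since $\gamma(m_{Q_1})=-\gamma(m_{Q_2})$, the numbers $k_{Q_1}$ and $k_{Q_2}$ have opposite parity. Their sum is the number of rows of the cycle $Q_1\cup Q_2$, which is thus $2q+1$ for some $q$, and $m_{Q_1}+m_{Q_2}=q$. So $B_1$ has an even number $2p=\rho-2q-1$ of rows outside $Q_1$. By (4.1), $\ell_1=\alpha-\ell_2-q=p$.

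Write (4.2) as $\varphi'(z)\le0$, and put $W=I_1\setminus Q_1^\circ$. Then
$$az-\alpha=\varphi'(z)+z(W)-p.$$
By induction $B_2\cup Q_1$ is a nest, and its function is $\varphi'$ as before. Rule (N2) applied to $Q_1$ gives $B$ and $az-\alpha$. □

For a long good graph $B$ that is not necessarily 2-connected, we apply Lemma 4.5 to $B_a$ for each nontrivial facet, as Lemma 2.4 allows. Together with Lemma 3.1, this proves the description in Theorem 4.1.

### 4.3. Optimization

First let $B$ be long, good and 2-connected, with arbitrary rational weights $a$. If $B$ is a cycle, we have a matching problem. Otherwise find the separation of Lemma 4.2 and compute the four values of $f_1$. In case (a) these are problems on paths. In case (b) they are stable set problems in t-perfect graphs, and in case (c) they are matching problems.

The proof of Lemma 4.3 finds a path $Q_1$ from the four optimal packings. If $\gamma(f_1)=0$, take any $s$–$t$ path in $B_1$. Then
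$$f_1=|\gamma(f_1)|\,m_{Q_1}+\ell$$
with $\ell$ affine. Give the columns of $Q_1^\circ$ the weight $|\gamma(f_1)|$. Add $\ell$ to the objective function, after substituting $z(s)$ for $\xi_s$ at a column pole $s$. At a row pole $s$, substitute one minus the sum of $z$ over the neighbors of $s$ in $I_2$.

For every choice of the columns outside $I_1$, the best completion in $B_2\cup Q_1$ now has the same value as the best completion in $B$. So we continue with $B_2\cup Q_1$, which has fewer edges. Each step multiplies the total absolute weight by at most a polynomial factor and creates no new denominators. The procedure is therefore polynomial.

For a general long good graph, Lemma 2.4 shows that $S(B)$ is determined by $0\le z\le1$, the row inequalities, and the polytopes of the blocks of $B$. Optimization and separation are polynomially equivalent for rational polytopes [14]. So we can separate over each block, hence over $S(B)$, and hence optimize over $S(B)$ or a face of it. The proof of Theorem 4.1 is complete.

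## 5. On the description of $MLFLP(G)$

*Proof of Theorem 1.2.* Suppose first that $G$ has no odd $K_4$. By Lemma 2.4, each nontrivial facet of $Q_I(G)$ has $B_a\subseteq B(G_0)$ for some block $G_0$. This graph is good, so by Theorem 4.1 the facet is defined by a nest inequality.

Now suppose that $B(G_0)$ contains an odd $K_4$, say $\Omega$. We claim that $\Omega$ is an induced subgraph of $B(G)$. Any missing edge has the form $vr_v$, because every other edge has an end of degree two in $B(G)$. Take a cycle of $\Omega$ through $v$ and $r_v$. Since $G_0-v$ is connected, so is $B(G_0)-\{v,r_v\}$, and some path joins the two halves of the cycle. Together with the cycle and the edge $vr_v$, it forms a mixed $K_4$. This contradicts uniformity and proves the claim.

Moreover, a row adjacent to two columns of $\Omega$ belongs to $\Omega$, because one of those columns is an arc and has degree two. So setting all other columns to zero gives a face of $Q_I(G)$ equal to $S(\Omega)$. Let $J$ be the conflict graph of $\Omega$.

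Suppose that the nest inequalities suffice. The restriction to this face of the inequality of a nest $F$ is valid for $S(F\cap\Omega)$. By Lemma 3.2, $F\cap\Omega$ is a proper subgraph of $\Omega$, so its conflict graph is t-perfect by Theorem 2.2. The restricted inequality therefore follows from $0\le z\le 1$ and the edge and odd cycle inequalities of $J$. Hence $J$ is t-perfect.

We show that this is false. Contracting all edges at a node whose neighbors form a stable set preserves t-perfection [12]. The graph $J$ is a subdivision of $K_4$ with odd triangles. Its six paths have length at least two, since two nodes of $G$ are never in conflict.

The paths of even length form a cut $\delta(X)$ of $K_4$, with $|X|\le2$. Contract at the nodes of $X$, one after the other. Each contraction shortens three paths by one. If $|X|=2$, the path between the two nodes has length at least three, so both contractions are allowed. All six paths are now odd, and contractions at inner nodes reduce the graph to $K_4$. But $K_4$ is not t-perfect, as the vector with all entries $1/3$ shows. □

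*Proof of Theorem 1.1.* Form $G'$ by giving each arc that enters $N$ a new head of its own. Then $G'$ is $\bar G$ with some pendant arcs, so it is uniform, has no odd $K_4$, and has the same nest inequalities as $\bar G$.

Consider the face of $Q(G')$ on which $y=1$ at the new nodes and on $N$, and on which (1.2) holds for the nodes of $V\setminus V_T$. This face is a copy of $P(G)$, and the corresponding face of $Q_I(G')$ is a copy of $MLFLP(G)$. The description now follows from Theorem 1.2.

By Theorem 4.1 and [14], we can separate over $S(B(G_0))$ in polynomial time for each block $G_0$. These polytopes and $Q(G')$ determine $Q_I(G')$. So we can find an optimal vertex of $MLFLP(G)$ in polynomial time. □

It remains to show that our class contains that of [2].

**Lemma 5.1.** *If $G$ has no d-odd cycle, then $B(G_0)$ has no odd cycle for any block $G_0$. Hence $G$ is uniform, has no odd $K_4$, and has no nest inequality.*

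*Proof.* We split the nodes of a 2-connected block one at a time. Nodes with no entering arc or no leaving arc only produce pendant arcs, and we leave them until the end. Let $H$ be the current graph, which is 2-connected and has no d-odd cycle. Let $H'$ be obtained by splitting a node $v$ that has both entering and leaving arcs. Then $H'$ is 2-connected.

Suppose that a cycle of $H'$ contains $v'$ and $v''$ but not the arc $(v',v'')$. It consists of two paths $C_1,C_2$ between these nodes. Since $H-v$ is connected, there is a path from an inner node $p$ of $C_1$ to an inner node of $C_2$ that otherwise avoids the cycle. We can continue it along $C_2$ either to $v'$ or to $v''$. Together with $C_1$, each choice gives three internally disjoint $p$–$v$ paths in $H$.

For each choice, add over the three resulting cycles the number of nodes that are the tail of both their arcs. Inner nodes of the paths contribute an even number. The node $p$ contributes the same number for both choices, while $v$ contributes zero for one choice and one for the other. So one total is odd, and $H$ has a d-odd cycle, a contradiction.

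Every other cycle of $H'$ contracts to a cycle of $H$ with the same number of such nodes. So $H'$ has no d-odd cycle, and the first statement follows.

Finally, a mixed $K_4$ contains three internally disjoint paths from a row to a column. Two of them have the same length modulo four, and these form an odd cycle. An odd $K_4$ and a nest also contain odd cycles. □

*Proof of Corollary 1.3.* If $\bar G$ has no d-odd cycle, apply Lemma 5.1 and Theorem 1.1.

For the converse we extend the construction of [2]. Let $C$ be a d-odd cycle of $\bar G$, and let $k$ and $W$ be as in (3.2). Notice that $W\cap N=\emptyset$. Define $y$ in reverse topological order as follows.

- If $v\in W$, set $y(v)=1/2$.
- If $v\notin V(C)$ and $\delta^+(v)=\{(v,w)\}$, set $y(v)=y(w)$.
- Otherwise set $y(v)=1$.

Then $y\ge1/2$ everywhere. Induction in the same order shows that $y=1$ on $N$. Next define $x$.

- Set $x=1/2$ on $A(C)$.
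- If $v\in W\setminus V_T$ is the head of both its arcs in $C$, set $x=1/2$ on one arc leaving $v$.
- If $v\notin V(C)$ has exactly one leaving arc, set $x=y(v)$ on it. If it has more, set $x=1/2$ on two of them.
- Set $x=0$ on all other arcs.

This point lies in $P(G)$. Since $|A(C)|-|W|=k$, the left hand side of (3.2) equals $k/2$. The point thus violates a valid inequality, and $P(G)$ is not integral. □

## References

[1] M. Baïou and F. Barahona, On the integrality of some facility location polytopes. *SIAM J. Discrete Math.* **23** (2009) 665–679.

[2] M. Baïou and F. Barahona, A polyhedral study of a two level facility location model. *RAIRO-Oper. Res.* **48** (2014) 153–165.

[3] M. Baïou and F. Barahona, *The dominating set polytope via facility location*. IBM Research Report RC25455 (2014).

[4] F. Barahona and A.R. Mahjoub, Compositions of graphs and polyhedra II: stable sets. *SIAM J. Discrete Math.* **7** (1994) 359–371.

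[5] X. Chen, Z. Chen and W. Zang, Total dual integrality in some facility location problems. *SIAM J. Discrete Math.* **26** (2012) 1022–1030.

[6] D.C. Cho, E.L. Johnson, M. Padberg and M.R. Rao, On the uncapacitated plant location problem. I. Valid inequalities and facets. *Math. Oper. Res.* **8** (1983) 579–589.

[7] D.C. Cho, M.W. Padberg and M.R. Rao, On the uncapacitated plant location problem. II. Facets and lifting theorems. *Math. Oper. Res.* **8** (1983) 590–612.

[8] V. Chvátal, On certain polytopes associated with graphs. *J. Combin. Theory Ser. B* **18** (1975) 138–154.

[9] G. Cornuéjols and J.-M. Thizy, Some facets of the simple plant location polytope. *Math. Program.* **23** (1982) 50–74.

[10] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* **69B** (1965) 125–130.

[11] A.M.H. Gerards and A. Schrijver, Matrices with the Edmonds–Johnson property. *Combinatorica* **6** (1986) 365–379.

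[12] A.M.H. Gerards and F.B. Shepherd, The graphs with all subgraphs t-perfect. *SIAM J. Discrete Math.* **11** (1998) 524–545.

[13] M.X. Goemans, Arborescence polytopes for series-parallel graphs. *Discrete Appl. Math.* **51** (1994) 277–289.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin (1988).

[15] L.A. Wolsey, Further facet generating procedures for vertex packing polytopes. *Math. Program.* **11** (1976) 158–163.

[16] M. Yannakakis, On a class of totally unimodular matrices. *Math. Oper. Res.* **10** (1985) 280–304.
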